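# A Transience Criterion for Stein's Paradox in Ancestral State Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the likelihood-based reconstruction of the root states of $m$ independent traits can be improved, whatever those states are, by treating the traits together. Suppose that the traits follow reversible Markov chains with bounded rates on trees with a bifurcating root, and that each likelihood is weighted by the reversible measure. For the total mean squared error of the reported state probabilities, we prove that an improvement exists if and only if the joint evolutionary process is transient. The attainable reductions in error are the Hardy weights of this process, up to a constant that does not depend on the number of species. Every positive integer occurs as the smallest number of traits needed. Under stated regularity conditions, we prove corresponding criteria for irreversible chains and, with the logarithmic score, for continuous traits.

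*Keywords:* ancestral state reconstruction, multi-task learning, Stein's paradox, admissibility, transience

## 1. Introduction

Many questions in evolutionary biology concern the state of a trait in an extinct ancestor, such as its body size, its chromosome number or the length of a microsatellite. The usual approach lets the trait evolve along a phylogenetic tree by a Markov process and reports the relative likelihood of each state at the root (Yang et al., 1995; Schluter et al., 1997). Sampling more species need not make this reconstruction accurate (Ané, 2008), so it is natural to look for help from other traits.

Ho et al. (2019) proposed a multi-task method of this kind for the Brownian motion (BM) model. They showed that pulling the estimates of several traits together lowers the mean squared error (MSE), provided the penalty lies in a range that depends on the unknown ancestral states. They related this to the paradox of Stein (1956), by which three or more Gaussian means can be estimated better jointly whatever their values. Their analysis is Gaussian, and they raised the problem of treating other models of evolution.

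In this paper, we identify the property of an evolutionary model that produces Stein's paradox. For large classes of models, it is transience: if all the traits evolve along one infinitely long lineage, they spend only a finite time near their starting point. Three traits are needed under BM because BM is transient from dimension three onward. Other models need one trait, two traits or any larger number, and some never allow an improvement.

Links between admissibility and recurrence have a long history. Brown (1971) established one for Gaussian means, and Johnstone (1984, 1986) for Poisson means. Under logarithmic loss, Brown et al. (2008) treated Gaussian predictive densities, and Takanashi & McAlinn (2023) studied symmetric non-Gaussian ones. For a general statistical model, Eaton (1992) proved that recurrence of an auxiliary chain built from the posterior is *sufficient* for admissibility, and Hobert & Robert (1999) moved this chain to the sample space. Gutmann (1982) showed that the paradox cannot occur with finite sample spaces. These general results do not produce an improved estimator. On a phylogeny, they also involve a chain that depends on the whole tree and rarely has a closed form.

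In summary, this paper makes three contributions. First, we construct a multi-task estimator and prove a risk inequality for it that requires no Gaussian, exponential family or group structure. Second, we use it to determine, up to a constant factor, all attainable reductions in MSE for two classes of discrete traits (Theorems 3.1 and 3.2). The answer involves the evolutionary model and the root weights, and the tree affects only the constant. Third, we prove a transience criterion for continuous traits under the logarithmic score (Theorem 3.3). It covers bounded reweightings of the likelihood under an overlap condition, and all reconstructions for diffusions on landscapes of bounded slope and curvature.

## 2. Ancestral State Reconstruction under Markov Models

A phylogenetic tree is a finite rooted tree with positive edge lengths. Its height is the largest distance from the root to a leaf. A trait with state space $S$ starts from an unknown state $\theta$ at the root and follows a Markov process with transition kernels $P_t$ along each edge. Lineages evolve independently after they split. We observe the vector $X$ of leaf states, whose law is $\mathbb P(dx\mid\theta)$. The tree and the kernels are known.

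We call a trait *discrete* if it follows an irreducible, non-explosive chain on a countable set, and we write $q(s,s')$ for its jump rates.

Given a $\sigma$-finite measure $\nu$ of root weights, the *standard reconstruction* $Q$ and the marginal measure $M$ are defined by

$$\nu(ds)\,\mathbb P(dx\mid s)=M(dx)\,Q(ds\mid x). \tag{2.1}$$

For a discrete trait, $Q(s\mid x)$ is proportional to $\nu(s)\mathbb P(x\mid s)$. Constant weights give the normalized likelihood. Under BM, this is a Gaussian distribution centered at the maximum likelihood estimator.

We call a process *reversible* if $P_t(s,ds')=p_t(s,s')\pi(ds')$ for a $\sigma$-finite measure $\pi$ and positive, symmetric, measurable densities $p_t$. We take $S$ to be standard Borel and $P_t$ to be strongly continuous on $L^2(\pi)$. The natural root weights are then $\nu=\pi$. They are constant for BM, symmetric Lévy processes and chains with symmetric rates.

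A reversible process is *transient* if

$$\int_0^\infty\langle \mathbf 1_A,P_t\mathbf 1_A\rangle_\pi\,dt<\infty$$

for some set $A$ with $0<\pi(A)<\infty$, and *recurrent* otherwise. For chains, this is the usual notion. Define the energies

$$\mathcal E^t(f)=\frac12\iint (f(s)-f(s'))^2\,\pi(ds)P_t(s,ds'),\qquad \mathcal E=\mathcal E^1 .$$

A function $w\ge0$ is a *Hardy weight* of the process if

$$\int wf^2\,d\pi\le \mathcal E(f)\qquad\text{for all } f\in L^2(\pi). \tag{2.2}$$

The following facts are standard (see e.g. Fitzsimmons, 2000). A short proof is included in Appendix A.

**Lemma 2.1.** *For a reversible process and a set $A$ with $\pi(A)>0$, let $G_A=\sum_{n\ge0}P_n\mathbf 1_A$.*

*(a) If $G_A$ is finite at some point, then $\mathbf 1_A/G_A$ is a nonzero Hardy weight.*

*(b) If $\pi(A)<\infty$ and $\varepsilon\mathbf 1_A$ is a Hardy weight with $\varepsilon>0$, then $\int_AG_A\,d\pi\le\pi(A)/\varepsilon$.*

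*In particular, the process is transient if and only if it has a nonzero Hardy weight.*

## 3. Multi-task Ancestral State Reconstruction

Consider $m$ independent traits, which may have different models and different trees. We index the objects of Section 2 by $i$, and write $\theta=(\theta_1,\dots,\theta_m)$, $X=(X_1,\dots,X_m)$, $\nu=\bigotimes_i\nu_i$ and $M=\bigotimes_iM_i$. The *joint process* runs all $m$ traits independently along one lineage. A group of correlated traits can be entered as one compound trait, whose joint state is then reconstructed.

A *multi-task reconstruction* reports a probability distribution $\delta_i(\cdot\mid X)$ for each $\theta_i$, using the data of all the traits. For discrete traits, we use

$$\mathrm{MSE}_\theta(\delta_i)=\mathbb E_\theta\sum_{s\in S_i}\big(\delta_i(s\mid X)-\mathbf 1\{s=\theta_i\}\big)^2,$$

also known as the Brier score. The *gain* over the standard reconstruction is

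$$\Delta(\theta)=\sum_{i=1}^m\big[\mathrm{MSE}_\theta(Q_i)-\mathrm{MSE}_\theta(\delta_i)\big]. \tag{3.1}$$

For general traits, $\delta_i$ is given by a density and we use the logarithmic score. The gain is then

$$\Delta(\theta)=\mathbb E_\theta\sum_{i=1}^m\log\frac{d\delta_i}{dQ_i}(\theta_i\mid X), \tag{3.2}$$

whenever this expectation exists.

A reconstruction is an *improvement* if $\Delta\ge0$ almost everywhere and $\Delta>0$ on a set of positive $\nu$-measure. For discrete traits, this means that it is never worse and sometimes better. No similarity between the ancestral states is assumed.

We now describe the estimator. Put $a_i(s,x_i)=Q_i(s\mid x_i)$ for the MSE, and $a_i=1$ for the logarithmic score. Define

$$d_i(s)=\int a_i(s,x_i)\,\mathbb P_i(dx_i\mid s),\qquad K_i(s,dx_i)=\frac{a_i(s,x_i)\,\mathbb P_i(dx_i\mid s)}{d_i(s)} .$$

For a function $H$ of the full data, let $K_iH(s,x_{-i})$ be its average over $x_i$ under $K_i(s,\cdot)$, with the other traits' data $x_{-i}$ held fixed. Set

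$$\mathcal LH(x)=\sum_{i=1}^m\int Q_i(ds\mid x_i)\,a_i(s,x_i)\big[K_iH(s,x_{-i})-H(x)\big]. \tag{3.3}$$

This operator generates $m$ independent Markov chains on leaf patterns.

For positive $H$, let $r_i(s,x)=K_iH(s,x_{-i})/H(x)$. For the MSE, we propose

$$\delta_i(s\mid x)=Q_i(s\mid x_i)\sqrt{r_i(s,x)} . \tag{3.4}$$

This vector need not sum to one, and Appendix B normalizes it at an arbitrarily small cost. For the logarithmic score, we put $\psi_i=(r_i-1)/(r_i+1)$ and propose

$$\frac{d\delta_i}{dQ_i}(s\mid x)=1+\frac14\Big(\psi_i(s,x)-\int\psi_i(s',x)\,Q_i(ds'\mid x_i)\Big)\in\Big[\frac12,\frac32\Big]. \tag{3.5}$$

**Proposition 3.1.** *Suppose that $0<H<\infty$ and $\mathcal LH\le0$ almost surely under $\theta$. Then the estimator (3.4) has gain*

$$\Delta(\theta)\ge\mathbb E_\theta\left[\frac{-\mathcal LH(X)}{H(X)}\right] \tag{3.6}$$

*for the MSE. The estimator (3.5) gains at least one eighth of the right-hand side for the logarithmic score.*

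The proof is in Appendix A. Inequality (3.6) takes the place of the formula of Stein (1981), which expresses the Gaussian gain through the Laplacian of a superharmonic function. It remains to decide when a useful $H$ exists.

### 3.1. Discrete Traits under Reversible Models

The following theorem is our main result (see Appendix C for its proof).

**Theorem 3.1.** *Consider $m$ independent, reversible, discrete traits with root weights $\nu_i=\pi_i$ and total jump rate at most $\Lambda$ from every state. Suppose that each tree has height at most $h$ and exactly two edges at the root, both of length at least $\tau$. For the MSE, there is a constant $C=C(m,\Lambda,\tau,h)$ with the following properties.*

*(i) If a reconstruction has gain $\Delta\ge0$, then $\Delta/C$ is a Hardy weight of the joint process.*

*(ii) For every nonzero Hardy weight $w$ of the joint process, some reconstruction has $\Delta(\theta)\ge w(\theta)/C$ and $\Delta(\theta)>0$ for every $\theta$.*

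*Consequently, an improvement exists if and only if the joint process is transient, that is,*

$$\int_0^\infty\prod_{i=1}^mP^{(i)}_t(s_i,s_i)\,dt<\infty \tag{3.7}$$

*for one, and then every, choice of states $s_1,\dots,s_m$.*

We remark that the data cover a bounded span of time, whereas (3.7) concerns evolution over infinite time. The trees do not appear in (3.7), and the number of species does not appear in $C$. The gain therefore persists as species are added, as long as the root edges and the height stay within the stated bounds.

The proof uses the pulley principle of Felsenstein (1981). By reversibility, a change of state on one root edge can also be explained by the opposite change on the other. Every transition of the chain, however rare, thus leaves a corresponding uncertainty about the root.

### 3.2. Discrete Traits under Irreversible Models

If each state has boundedly many possible transitions, we can allow irreversible chains, other root weights and multifurcating roots. The *state graph* of a discrete trait joins $s$ and $s'$ when $q(s,s')>0$ or $q(s',s)>0$. Its *reference walk* jumps from $s$ to each neighbor $s'$ at rate $\min\{1,\nu(s')/\nu(s)\}$, and is reversible with respect to $\nu$. For constant weights, it is a simple random walk.

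**Theorem 3.2.** *Consider $m$ independent discrete traits with positive root weights, and let $\Lambda\ge1$. Suppose that, for each trait:*

- *every state has at most $\Lambda$ neighbors, and all nonzero jump rates lie in $[1/\Lambda,\Lambda]$;*
- *$\nu(s')\le\Lambda\nu(s)$ whenever $s$ and $s'$ are neighbors;*
- *the tree has height at most $h$ and at most $\Lambda$ edges at the root, each of length at least $\tau$.*

*Then (i) and (ii) of Theorem 3.1 hold with the joint process replaced by the product of the reference walks. In particular, the MSE can be improved if and only if this product is transient.*

The proof is in Appendix D. For normalized likelihoods in this class, the existence of an improvement depends only on which transitions are permitted. The theorem also applies to an internal node of a reversible model, when its state is treated as the parameter by re-rooting.

Applying Lemma 2.1 to a single state, and (2.2) to a constant weight, gives the size of the best gain.

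**Corollary 3.1.** *Assume the conditions of Theorem 3.1 or 3.2, and let $P_t$ and $\mathcal E$ belong to the joint process or to the product of the reference walks, respectively.*

*(a) Among reconstructions with $\Delta\ge0$, the supremum of $\Delta(\theta)$ at a given $\theta$ is within a factor $C$ of $\big(\sum_{n\ge0}P_n(\theta,\theta)\big)^{-1}$.*

*(b) Some reconstruction has $\inf_\theta\Delta(\theta)>0$ if and only if $\mathcal E(f)\ge\varepsilon\int f^2d\nu$ for some $\varepsilon>0$ and all $f\in L^2(\nu)$.*

### 3.3. Continuous Traits

On a general state space, we replace the bound on the rates by the overlap condition

$$\sup_s\|P_t(s,\cdot)-P_{t'}(s,\cdot)\|_{\mathrm{TV}}<1\qquad\text{for all }t,t'>0, \tag{3.8}$$

where mutually singular laws have distance one. By translation invariance, (3.8) holds for every symmetric Lévy process with positive densities.

It also holds for the *landscape diffusions*

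$$dZ_t=\nabla U(Z_t)\,dt+dB_t, \tag{3.9}$$

where $B$ is a BM in $\mathbb R^k$ and $U$ is smooth with bounded first and second derivatives (see Boucher et al., 2018, for models of this type). Here $\pi(ds)=e^{2U(s)}ds$. By the Gaussian bounds of Aronson (1968), the Lebesgue density of $P_t(s,\cdot)$ is bounded below on the unit ball around $s$, uniformly in $s$, which gives (3.8).

Call a reconstruction *bounded* if $d\delta_i/dQ_i\le b$ for all $i$ and some constant $b\ge1$.

**Theorem 3.3.** *Consider $m$ independent reversible traits that satisfy (3.8), with root weights $\nu_i=\pi_i$, on trees with exactly two edges at the root. For the logarithmic score:*

*(i) If a bounded reconstruction has $\Delta\ge0$ almost everywhere, then a positive multiple of $\Delta$ is a Hardy weight of the joint process.*

*(ii) If the joint process is transient, then some reconstruction of the form (3.5) has $\Delta(\theta)>0$ for every $\theta$.*

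*(iii) If every trait follows a diffusion (3.9) and the joint process is recurrent, then there is no improvement, bounded or not.*

*Thus a bounded improvement exists if and only if the joint process is transient. For the diffusions (3.9), the word "bounded" can be omitted.*

The proof is in Appendix E.

## 4. Examples

The claims of this section that need an argument are proved in Appendix F.

### 4.1. How Many Traits Are Needed

Table 1 gives the smallest number of independent traits of one type for which an improvement exists. The trees are assumed to satisfy the conditions of the theorem named.

| Model | Root weights | Theorem | Traits needed |
|---|---|---|---|
| Two-state or other finite reversible chain | $\pi$ | 3.1 | no number suffices |
| Stepwise model on $\mathbb Z$ | constant | 3.2 | 3 |
| Power-law count model, $\beta>0$ | $\pi(k)=k^{\beta-1}$ | 3.1 | $\lfloor2/\beta\rfloor+1$ |
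| Chromosome number with polyploidy | constant | 3.2 | 1 |
| BM | constant | 3.3 | 3 |
| Symmetric $\alpha$-stable process (bounded improvements) | constant | 3.3 | $\lfloor\alpha\rfloor+1$ |

Table 1: Critical numbers of traits. The first four rows use the MSE and the last two use the logarithmic score.

The first row is classical, because $Q$ is then a posterior for a proper prior. The stepwise model (Ohta & Kimura, 1973) moves by $\pm1$ at constant positive rates. More generally, under Theorem 3.2 with constant weights, any three traits with infinite state spaces admit an improvement.

The power-law count model lives on $\{1,2,\dots\}$ and moves from $k$ to $k'=k\pm1$ at rate $\min\{1,(k'/k)^{\beta-1}\}$. Its drift is approximately $(\beta-1)/k$. A bias that vanishes for large counts can therefore move the critical number to any positive integer.

In the chromosome model (Mayrose et al., 2010), the count $k$ changes to $k+1$, to $k-1$ if $k\ge2$, or to $2k$, at constant positive rates. We impose no upper limit on $k$. Here a single trait admits a reconstruction with $\inf_\theta\Delta(\theta)>0$, so the normalized likelihood is not even minimax. The cause is the expansion of the state graph, as in the paradox of Stone (1976).

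Stable processes were proposed for ancestral state reconstruction by Elliot & Mooers (2014). For symmetric stable traits with indices $\alpha_1,\dots,\alpha_m\in(0,2]$, a bounded improvement exists exactly when $\sum_i1/\alpha_i>1$.

### 4.2. Pulling Traits Together

The penalty of Ho et al. (2019) is designed to help when the ancestral states are close to each other. For $m\ge2$ stepwise traits with constant weights, we can say when such help is free of risk. There is a reconstruction with $\Delta\ge0$ everywhere and

$$\inf_{k\in\mathbb Z}\Delta(k,\dots,k)>0$$

if and only if $m\ge4$. This matches the familiar threshold for shrinking Gaussian means toward their average.

### 4.3. Role of the Assumptions

Neither the bifurcating root nor the bound on the rates can be removed from Theorem 3.1.

**Proposition 4.1.** *Consider one trait with root weights $\pi$, and use the MSE.*

*(a) Let $S=\mathbb Z$ and $q(s,s')=|s-s'|^{-7/4}$. An improvement exists on every tree whose root has two children, and on no tree whose root has three or more.*

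*(b) There is a transient reversible chain with unbounded rates for which no improvement exists on any tree whose root has two children.*

## 5. Discussion and Conclusion

For the models studied here, Stein's paradox in ancestral state reconstruction is governed by transience. For the discrete models, Hardy's inequality also determines where the error can be reduced and by how much. Pooling traits helps because a product of recurrent processes can be transient.

The results concern the total error of the reported distributions, with known trees and rates. They do not assert an improvement for each trait separately, or for the squared error of a numerical point estimate. The threshold model is not covered, since its observed trait is not Markov. We have not optimized the constants or given an efficient way to compute $H$ on a large tree. Finally, truncating an infinite state space makes the root weights proper, so a gain at some states must then be paid for at others.

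## Appendix A. Proofs of Lemma 2.1 and Proposition 3.1

*Proof of Lemma 2.1.* (a) Write $G=G_A$. Since $G=\mathbf 1_A+P_1G$ and $p_1>0$, the function $G$ is positive and finite almost everywhere. Integrate

$$2f(s)f(s')\le f(s)^2\frac{G(s')}{G(s)}+f(s')^2\frac{G(s)}{G(s')}$$

against $\pi(ds)P_1(s,ds')$. This gives $\langle f,P_1f\rangle\le\int f^2(P_1G)/G\,d\pi$, so $\mathcal E(f)\ge\int f^2\mathbf 1_A/G\,d\pi$.

(b) For $0<z<1$, let $f=\sum_nz^nP_n\mathbf 1_A$. Then $\mathcal E(f)\le\langle f,(I-zP_1)f\rangle=\langle f,\mathbf 1_A\rangle$. By Cauchy–Schwarz and (2.2), $\langle f,\mathbf 1_A\rangle^2\le\pi(A)\mathcal E(f)/\varepsilon$. Hence $\langle f,\mathbf 1_A\rangle\le\pi(A)/\varepsilon$, and we let $z\uparrow1$.

The function $t\mapsto\langle\mathbf 1_A,P_t\mathbf 1_A\rangle$ is nonincreasing, so its integral and its sum over the integers converge together. The last assertion follows. ∎

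*Proof of Proposition 3.1.* Write $r=r_i(\theta_i,X)$. By the definition of $K_i$,

$$\mathbb E_\theta\big[a_i(\theta_i,X_i)(1-1/r)\mid X_{-i}\big]=0 \tag{A.1}$$

when $K_iH(\theta_i,X_{-i})$ is finite. When it is infinite, we set $1/r=0$ and $\psi_i=1$, and the left-hand side is nonnegative. Also,

$$\sum_i\int Q_i(ds\mid x_i)\,a_i(s,x_i)\big(1-r_i(s,x)\big)=\frac{-\mathcal LH(x)}{H(x)} . \tag{A.2}$$

Each summand is at most one and their sum is nonnegative, so each is bounded.

For (3.4), the reduction in squared error for trait $i$ is

$$2Q_i(\theta_i\mid X_i)(\sqrt r-1)+\sum_sQ_i(s\mid X_i)^2\big(1-r_i(s,X)\big).$$

The arithmetic–geometric mean inequality gives $2(\sqrt r-1)\ge1-1/r$. Summing over $i$ and using (A.1) and (A.2) proves (3.6).

For (3.5), note that $\psi=(r-1)/(r+1)$ satisfies

$$\psi-\frac{\psi^2}2\ge\frac{\psi}{1+\psi}=\frac{1-1/r}{2},\qquad \psi+\frac{\psi^2}2\le\frac{\psi}{1-\psi}=\frac{r-1}{2}.$$

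Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(\psi-\int\psi_i\,dQ_i)^2\le2\psi^2+2\int\psi_i^2\,dQ_i$. We obtain

$$\log\frac{d\delta_i}{dQ_i}(\theta_i\mid X)\ge\frac14\Big(\psi-\frac{\psi^2}2\Big)-\frac14\int\Big(\psi_i+\frac{\psi_i^2}2\Big)dQ_i\ge\frac18\Big(1-\frac1r\Big)+\frac18\int(1-r_i)\,dQ_i .$$

Again (A.1) and (A.2) finish the proof. ∎

## Appendix B. Reduction to One Trait

Each trait has an associated $\nu_i$-reversible process: the trait process in Theorems 3.1 and 3.3, and the reference walk in Theorem 3.2. All energies refer to these processes. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a function on the product space, let $\mathcal E_i$ be the energy in coordinate $i$, integrated over the other coordinates. The spectral theorem gives

$$\mathcal E\le\sum_i\mathcal E_i\le m\,\mathcal E,\qquad \mathcal E^t\le\mathcal E^{t'}\le\frac{t'}{t}\,\mathcal E^t\quad(0<t\le t'). \tag{B.1}$$

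For a single trait, drop the index and write $J(ds,dx)=\nu(ds)\mathbb P(dx\mid s)$. Let $Y=Y(x)$ be the state at one fixed leaf. We will verify two conditions, for all $f\in L^2(\nu)$ and all measurable $F$:

$$\int\big(f(s)-f(Y)\big)^2dJ\le C\,\mathcal E(f), \tag{U}$$

$$\inf_sd(s)\ge c\qquad\text{and}\qquad\mathcal E(f)\le C\int a(s,x)\big(f(s)-F(x)\big)^2dJ . \tag{L}$$

**Lemma B.1.** *Suppose that every trait satisfies (U). Then $\int\Delta f^2d\nu\le C\,\mathcal E(f)$ for all $f\in L^2(\nu)$. This holds for every reconstruction under the MSE. It holds for every bounded reconstruction under the logarithmic score, with $C$ depending also on $b$.*

*Proof.* For one trait, we claim that

$$\int\Delta f^2\,d\nu\le C\int\big(f(s)-F(x)\big)^2dJ . \tag{B.2}$$

We may assume that the right-hand side is finite, so that $F\in L^2(M)$.

For the MSE, the argument is that of Eaton (1992). Fix $x$, and let $e_s$ be the unit vector at $s$. Put $g=\sum_sQ(s\mid x)f(s)^2$. If $g>0$, let $Q'=Qf^2/g$. Then

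$$\sum_sQ(s\mid x)f(s)^2\big(\|e_s-Q\|_2^2-\|e_s-\delta\|_2^2\big)=g\big(\|Q'-Q\|_2^2-\|Q'-\delta\|_2^2\big).$$

This is at most

$$g\|Q'-Q\|_1^2\le4g\Big(1-\big(\textstyle\sum_s\sqrt{QQ'}\big)^2\Big)=4\,\mathrm{Var}_Q|f|\le4\sum_sQ(s\mid x)\big(f(s)-F(x)\big)^2 .$$

Patterns with $g=0$ contribute nothing. Summing against $M$ gives (B.2) with $C=4$.

For the logarithmic score, let $u=d\delta/dQ\le b$ and $z=\sqrt u-1$. Since $\log u\le2z$,

$$f^2\log u-F^2(u-1)\le2z(f-F)^2+4zF(f-F)-z^2F^2\le(2\sqrt b+2)(f-F)^2 .$$

We have $\int F^2(u-1)\,dJ=0$, so (B.2) follows.

For $m$ traits, fix $i$, $\theta_{-i}$ and $x_{-i}$. Then $\delta_i$ is a reconstruction from $x_i$ alone. Apply (B.2) and (U) to $f(\cdot,\theta_{-i})$, integrate over $x_{-i}$ and $\theta_{-i}$, and sum over $i$. The integrands are bounded above by a multiple of $f^2$, which justifies the changes in the order of integration. The result follows from (B.1). ∎

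**Lemma B.2.** *Suppose that every trait satisfies (L), and let $w$ be a nonzero Hardy weight for $\mathcal E$. Put*

$$W(x)=\int w(s)\prod_ia_i(s_i,x_i)\,Q_i(ds_i\mid x_i).$$

*Then some reconstruction has $\Delta(\theta)\ge c\,\mathbb E_\theta W(X)>0$ for every $\theta$. For the MSE, it also has $\Delta\ge cw$. For the logarithmic score, it has the form (3.5). The constants depend only on $m$ and those in (L).*

*Proof.* Transition densities are positive, so $Q_i(\cdot\mid x_i)$ is equivalent to $\nu_i$, and the law of $X$ under any $\theta$ is equivalent to $M$. In particular, $W>0$ almost everywhere.

*Step 1: a Hardy inequality on the data space.* Let $\mathcal L_i$ be the $i$th summand of (3.3). Since $a_i\le1$, the operator $I+\mathcal L_i$ is a Markov kernel. By (2.1), it is self-adjoint on $L^2(M)$, and

$$\mathcal D_i(F):=\langle F,-\mathcal L_iF\rangle_M=\iint d_i\,\big[K_iF^2-(K_iF)^2\big]\,d\nu_i\,dM_{-i} .$$

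Write $\mathcal D=\sum_i\mathcal D_i$. For $0\le F\in L^2(M)$, define

$$f_i=(K_iF^2)^{1/2},\qquad f=(K_1\cdots K_mF^2)^{1/2}.$$

The bound $d_j\ge c$ gives $\nu_jK_j\le CM_j$, so $f\in L^2(\nu)$. Since $f_i\ge K_iF\ge0$,

$$\iint a_i(f_i-F)^2\,dJ_i\,dM_{-i}=2\iint d_i\,(f_i^2-f_iK_iF)\,d\nu_i\,dM_{-i}\le2\,\mathcal D_i(F).$$

Now $f(s)$ is the $L^2$ norm of $f_i(s_i,\cdot)$ under $\bigotimes_{j\ne i}K_j(s_j,\cdot)$. The triangle inequality for this norm, the bounds $\nu_jK_j\le CM_j$ and (L) give

$$\mathcal E_i(f)\le C\int\mathcal E\big(f_i(\cdot,x_{-i})\big)\,M_{-i}(dx_{-i})\le C\,\mathcal D_i(F),$$

where the middle energy is that of trait $i$ alone. Since $d_j\le1$, we conclude that

$$\int WF^2\,dM\le\int wf^2\,d\nu\le\mathcal E(f)\le C_1\mathcal D(F).$$

This extends to signed $F$, because $\mathcal D(|F|)\le\mathcal D(F)$. With $V=W/(2C_1)$, we have

$$2\int VF^2\,dM\le\mathcal D(F)\le m\int F^2\,dM . \tag{B.3}$$

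*Step 2: the function $H$.* By (B.3), $V$ is essentially bounded, and the self-adjoint operator $T=mI+\mathcal L+V$ has spectrum in $[0,m]$. It also preserves positivity. Choose $g>0$ with $\int g^2/V\,dM<\infty$. For $\lambda\ge0$, put

$$H_\lambda=\sum_{n\ge0}(m+\lambda)^{-n-1}T^ng .$$

For $\lambda>0$, the series converges in $L^2(M)$ and $(\lambda-\mathcal L-V)H_\lambda=g$. By (B.3),

$$\int VH_\lambda^2\,dM\le\mathcal D(H_\lambda)-\int VH_\lambda^2\,dM\le\int gH_\lambda\,dM .$$

Cauchy–Schwarz then gives $\int VH_\lambda^2\,dM\le\int g^2/V\,dM$. By monotone convergence, $H=H_0$ is positive and finite almost everywhere, and $mH=TH+g$. Therefore $-\mathcal LH/H\ge V$.

*Step 3: the reconstruction.* Proposition 3.1 now gives a gain of at least $\mathbb E_\theta V(X)/8$ for (3.5), and at least $\mathbb E_\theta V(X)$ for (3.4).

It remains to normalize (3.4). Project it in $\ell^2(S_i)$ onto the closed convex hull of the unit vectors, which does not increase any squared error. For finite $S_i$, the result is a probability vector. For infinite $S_i$, it is nonnegative with sum at most one. Spreading the missing mass evenly over $N$ states raises the squared error by at most $4/\sqrt N$. Choose $N=N(x)$ so that the total cost over all traits is at most $V(x)/2$.

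Finally, for the MSE, Jensen's inequality gives

$$\mathbb E_\theta W(X)\ge w(\theta)\prod_i\mathbb E_\theta\, Q_i(\theta_i\mid X_i)^2\ge w(\theta)\prod_id_i(\theta_i)^2\ge c\,w(\theta). \qquad ∎$$

## Appendix C. Proof of Theorem 3.1

By Lemmas 2.1, B.1 and B.2, it suffices to prove (U) and (L) with constants depending only on $\Lambda$, $\tau$ and $h$.

If the leaf carrying $Y$ has depth $t$, the left-hand side of (U) equals $2\mathcal E^t(f)$. Thus (U) follows from (B.1).

For (L), the weight of a pair $(s,x)$ is $a(s,x)J(s,x)=J(s,x)^2/M(x)$. The patterns with $Y(x)=s$ have total $M$-mass $\pi(s)$, and total $J(s,\cdot)$-mass at least $e^{-\Lambda h}\pi(s)$. By Cauchy–Schwarz,

$$d(s)=\frac1{\pi(s)}\sum_x\frac{J(s,x)^2}{M(x)}\ge e^{-2\Lambda h}.$$

Let the root edges have lengths $\ell_1$ and $\ell_2$. Choose one leaf below each, at distance $D\le2h$ from each other. For $s\ne s'$, let $\mathcal X_{s,s'}$ be the set of patterns in which these two leaves have states $s$ and $s'$, in that order. These sets are disjoint, and reversibility gives

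$$M(\mathcal X_{s,s'})=\pi(s)P_D(s,s').$$

Let $R(x\mid s,s')$ be the probability of $x$ when the two children of the root have states $s$ and $s'$. For $x\in\mathcal X_{s,s'}$, put

$$\mu(x)=e^{-\Lambda(\ell_1+\ell_2)}\,\pi(s)P_\tau(s,s')\,R(x\mid s,s').$$

From root state $s$, the children reach $(s,s')$ if the second edge moves to $s'$ during its first $\tau$ units of time and no other jump occurs on the root edges. Hence $J(s,x)\ge\mu(x)$. From root state $s'$, they reach $(s,s')$ if the first edge moves to $s$ in the same way. Since $\pi(s')P_\tau(s',s)=\pi(s)P_\tau(s,s')$, we also have $J(s',x)\ge\mu(x)$.

Forbidding jumps between the children and the two chosen leaves shows that

$$\mu(\mathcal X_{s,s'})\ge e^{-\Lambda D}\pi(s)P_\tau(s,s').$$

For $x\in\mathcal X_{s,s'}$, keep only the terms $(s,x)$ and $(s',x)$ on the right-hand side of (L). They satisfy

$$(f(s)-F(x))^2+(f(s')-F(x))^2\ge\tfrac12(f(s)-f(s'))^2 .$$

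We may assume that $\mathcal E(f)>0$. Applying Cauchy–Schwarz first over $x$ and then over $(s,s')$, we get

$$\begin{aligned}\int a\,(f-F)^2\,dJ&\ge\frac12\sum_{s\ne s'}(f(s)-f(s'))^2\sum_{x\in\mathcal X_{s,s'}}\frac{\mu(x)^2}{M(x)}\\&\ge\frac{e^{-2\Lambda D}}2\sum_{s\ne s'}\pi(s)\frac{P_\tau(s,s')^2}{P_D(s,s')}(f(s)-f(s'))^2\\&\ge e^{-2\Lambda D}\,\frac{\mathcal E^\tau(f)^2}{\mathcal E^D(f)}.\end{aligned}$$

By (B.1), the last expression is at least $e^{-4\Lambda h}\,\frac{\tau}{2h}\min\{1,\tau\}\,\mathcal E(f)$. This proves (L). ∎

## Appendix D. Proof of Theorem 3.2

We again verify (U) and (L). Put

$$\mathcal N(f)=\sum_{s\sim s'}\nu(s)(f(s)-f(s'))^2,$$

where the sum is over ordered pairs of neighbors. The rates of the reference walk between neighbors lie in $[1/\Lambda,1]$, and its generator has spectrum in $[-2\Lambda,0]$. Since $\lambda/(1+\lambda)\le1-e^{-\lambda}\le\lambda$ for $\lambda\ge0$, we have $c\,\mathcal N\le\mathcal E\le C\mathcal N$.

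Let $t\le h$ be the depth of the leaf carrying $Y$. The trait makes exactly the jumps $s_0\to\cdots\to s_n$ by time $t$ with probability at most $(\Lambda t)^n/n!$. Along such a path,

$$\nu(s_0)\le\Lambda^n\nu(s_j)\quad(0\le j\le n),\qquad (f(s_0)-f(s_n))^2\le n\sum_{j=1}^n(f(s_{j-1})-f(s_j))^2 .$$

At most $\Lambda^n$ paths of length $n$ have a prescribed endpoint, or a prescribed $j$th step. Hence

$$M(Y=y)\le e^{\Lambda^3h}\nu(y),\qquad\int(f(s)-f(Y))^2\,dJ\le\mathcal N(f)\sum_{n\ge1}\frac{n^2(\Lambda^3h)^n}{n!}. \tag{D.1}$$

This proves (U), and shows that $Q$ is well defined.

For (L), fix $s,s'$ with $q(s,s')>0$. Total jump rates are at most $\Lambda^2$, so a root edge of length $\ell$ has

$$P_\ell(s,s')\ge\tau\Lambda^{-1}e^{-\Lambda^2h},\qquad P_\ell(s',s')\ge e^{-\Lambda^2h}.$$

Let $R(x\mid s')$ be the probability of $x$ when all children of the root have state $s'$. There are at most $\Lambda$ children, so

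$$\min\{J(s,x),J(s',x)\}\ge c\,\nu(s')R(x\mid s').$$

Also $R(Y=s'\mid s')\ge e^{-\Lambda^2h}$. By Cauchy–Schwarz and (D.1),

$$\sum_{x:\,Y(x)=s'}\frac{\min\{J(s,x),J(s',x)\}^2}{M(x)}\ge c\,\nu(s'). \tag{D.2}$$

By irreducibility, every $s'$ can be entered from some $s$, apart from the trivial case of a single state. So (D.2) gives $d(s')\ge c$.

It also shows that the terms $(s,x)$ and $(s',x)$ with $Y(x)=s'$ contribute at least $c\,\nu(s')(f(s)-f(s'))^2$ to $\int a(f-F)^2dJ$. Sum over all pairs with $q(s,s')>0$. Each term is used at most $\Lambda$ times, and every edge of the state graph is covered. Thus $\int a(f-F)^2dJ\ge c\,\mathcal N(f)$, which proves (L). ∎

## Appendix E. Proof of Theorem 3.3

Condition (U) holds as in Appendix C, so Lemma B.1 gives (i).

For (ii), we verify (L) with $a=d=1$. Let $\ell_1,\ell_2$ be the lengths of the root edges, and let $\sigma=\min\{\ell_1,\ell_2\}/2$. Define $A_j(s,\cdot)$ as the minimum of the measures $P_{\ell_j}(s,\cdot)$ and $P_{\ell_j-\sigma}(s,\cdot)$. By (3.8), its mass is at least some $\kappa>0$, uniformly in $s$. Consider the measure

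$$\pi(ds)\,P_\sigma(s,ds')\,A_1(s,dy_1)\,A_2(s',dy_2),$$

and generate a pattern $x$ by starting the two subtrees from $y_1$ and $y_2$.

Using $A_1\le P_{\ell_1}$ and $A_2\le P_{\ell_2-\sigma}$, we see that the marginal of $(s,x)$ is at most $J$. Using reversibility, $A_1\le P_{\ell_1-\sigma}$ and $A_2\le P_{\ell_2}$, we see that the marginal of $(s',x)$ is also at most $J$. The marginal of $(s,s')$ is at least $\kappa^2\pi(ds)P_\sigma(s,ds')$. Integrating

$$(f(s)-f(s'))^2\le2(f(s)-F(x))^2+2(f(s')-F(x))^2$$

therefore gives $\kappa^2\mathcal E^\sigma(f)\le2\int(f-F)^2dJ$. With (B.1), this proves (L). Lemmas 2.1 and B.2 give (ii).

For (iii), we use the local logarithmic Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2). For a diffusion (3.9) whose potential has bounded Hessian, and for each $t>0$, it provides a constant $C$ such that

$$P_t(f^2\log f^2)-P_tf^2\,\log P_tf^2\le C\,P_t|\nabla f|^2$$

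for all smooth, compactly supported $f$.

Consider one trait and such an $f$, not identically zero. Let $F^2=P_tf^2(Y)$, where $t$ is the depth of the leaf. For every value of $u=d\delta/dQ$,

$$f^2\log u-F^2(u-1)\le f^2\log(f^2/F^2)-f^2+F^2 .$$

The right-hand side is nonnegative. Under $J$, the pair $(Y,s)$ has measure $\pi(dy)P_t(y,ds)$, so the integral of the right-hand side is at most $C\int|\nabla f|^2d\pi$. Applying this one coordinate at a time, as in Lemma B.1, gives

$$\int\Delta f^2\,d\pi\le C\int|\nabla f|^2\,d\pi$$

for the joint process.

Suppose that an improvement exists. Then $\Delta\ge\varepsilon\mathbf 1_A$ almost everywhere for some $\varepsilon>0$ and some $A$ with $0<\pi(A)<\infty$. Hence $\langle f,\mathbf 1_A\rangle^2\le C\int|\nabla f|^2d\pi$. By closure, this holds on the domain of the Dirichlet form.

Take $f=\int_0^\infty e^{-\lambda t}P_t\mathbf 1_A\,dt$, which satisfies $\frac12\int|\nabla f|^2d\pi\le\langle f,\mathbf 1_A\rangle$. Then $\langle f,\mathbf 1_A\rangle\le2C$ for every $\lambda>0$. Letting $\lambda\downarrow0$ shows that the joint process is transient, which proves (iii). ∎

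## Appendix F. Proofs for Section 4

We use three facts about networks (Lyons & Peres, 2016, Chapter 2). A network is transient if and only if it carries a unit flow of finite energy to infinity. A network containing a transient subnetwork is transient. The lattices $\mathbb Z^m$ and $\mathbb N^m$ are transient exactly when $m\ge3$.

*Stepwise model and three traits.* For stepwise traits, the product of the reference walks is a simple random walk on $\mathbb Z^m$. In general, an infinite connected graph of bounded degree contains a ray. A product of three such graphs therefore contains $\mathbb N^3$ and is transient.

*Power-law count model.* The box $[1,r]^m$ has $\pi$-mass $O(r^{m\beta})$. If $m\beta\le2$, the functions

$$f_n(s)=\big(1-\log\max_is_i/\log n\big)_+$$

have energy $O(1/\log n)$, as one sees by summing over dyadic shells. They tend to one pointwise, so every Hardy weight vanishes.

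If $m\beta>2$, choose a uniformly random ray in the cone $\{\max_is_i\le2\min_is_i\}$, and follow a lattice path within bounded distance of it. Averaging gives a unit flow of size $O(r^{1-m})$ on edges at distance $r$. The edges used have conductance of order $r^{m(\beta-1)}$. The energy of the flow is therefore $O(\sum_rr^{1-m\beta})<\infty$.

*Chromosome model.* Joining each $k$ to $2k$ and $2k+1$ gives a rooted binary tree on $\{1,2,\dots\}$. Apply the inequality in the proof of Lemma 2.1(a) on each of its edges, with $G=2^{-\text{depth}/2}$. This gives

$$\sum_{\text{tree edges}}(f(k)-f(k'))^2\ge(3-2\sqrt2)\sum_kf(k)^2 .$$

Each tree edge is a path of length at most two in the state graph, and each edge of that graph is used a bounded number of times. Corollary 3.1(b) therefore applies.

*Stable processes.* By scaling, $\langle\mathbf 1_A,P_t\mathbf 1_A\rangle$ is of order $t^{-\sum_i1/\alpha_i}$ as $t\to\infty$, for every $A$ of finite positive measure. BM is the case $\alpha_i=2$.

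*Pulling traits together.* Let $A$ be the diagonal of $\mathbb Z^m$. Under the reference walk, the differences $(s_2-s_1,\dots,s_m-s_1)$ form an irreducible symmetric walk with bounded steps on $\mathbb Z^{m-1}$. For $m\ge4$, this walk is transient, so $G_A$ is finite and constant on $A$. Lemma 2.1(a) and Theorem 3.2 give the required reconstruction.

Conversely, suppose that $\varepsilon\mathbf 1_A$ is a Hardy weight. For finitely supported $g$, test (2.2) with

$$f(s)=(1-|s_1|/n)_+\;g(s_2-s_1,\dots,s_m-s_1),$$

divide by $\sum_k(1-|k|/n)_+^2$, and let $n\to\infty$. We find that $\varepsilon\mathbf 1_{\{0\}}$ is a Hardy weight of the difference walk. That walk is then transient, so $m\ge4$.

*Proof of Proposition 4.1(a).* The chain has bounded total rate and constant $\pi$. Its characteristic exponent is of order $|\xi|^{3/4}$ near zero. The reciprocal is integrable there, so the chain is transient by the Chung–Fuchs criterion (Spitzer, 1976). Theorem 3.1 gives the first assertion.

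If the root has at least three children, choose leaves below three different children and let $\theta+N$ be the median of their states. The three displacements are independent, and each exceeds $r$ in absolute value with probability $O(r^{-3/4})$. Hence $\mathbb P(|N|>r)=O(r^{-3/2})$ and $\mathbb E|N|<\infty$.

Apply (B.2), which holds on any tree, with $f_n(s)=(1-|s|/n)_+$ and $F$ equal to $f_n$ of the median. This gives

$$\sum_s\Delta(s)f_n(s)^2\le16\,\mathbb E\min\{N^2/n,\;n\}.$$

The right-hand side tends to zero by dominated convergence, since the minimum is at most $|N|$. So $\Delta\ge0$ forces $\Delta=0$. ∎

*Proof of Proposition 4.1(b).* The states are pairs $(k,j)$ with $k\in\mathbb Z^3$ and $1\le j\le N_k=2^{\|k\|_1}$. The coordinate $k$ performs a simple random walk. The label $j$ is redrawn uniformly at each move of $k$, and also at rate $N_k$. This chain is irreducible, non-explosive and transient, and it is reversible with $\pi(k,j)=1/N_k$.

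Let $\tau$ be the length of the shorter root edge. If the label is redrawn on both root edges, the data do not depend on the root label. Every reconstruction therefore satisfies

$$\sum_\theta\pi(\theta)\,\mathbb E_\theta\,\delta(\theta\mid X)\le\sum_k\big(N_k^{-1}+2e^{-\tau N_k}\big)<\infty .$$

For $\delta=Q$, this says that $\sum_xM(x)\|Q(\cdot\mid x)\|_2^2<\infty$. We may thus sum (3.1) against $\pi$ and exchange the order of summation, which gives

$$\sum_\theta\pi(\theta)\Delta(\theta)=-\sum_xM(x)\,\|\delta(\cdot\mid x)-Q(\cdot\mid x)\|_2^2 .$$

Hence $\Delta\ge0$ forces $\delta=Q$. ∎
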